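# Sharp Window Thresholds for Learning the Convexity Adjustment of Multiscale Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering a slow volatility factor from logarithms of block-averaged variance requires a convexity adjustment. We ask whether the adjustment can be learned from the same observations. We consider one asset on a fixed horizon. The slow factor is scalar, with constant diffusion coefficient and unknown initial value, and the $n$ fast factors are independent Ornstein–Uhlenbeck processes with unknown rates and variances. Let $\varepsilon$ be the fast time scale and $\delta$ the window, with $\varepsilon\ll\delta\ll1$. For $n=1$ and noiseless block averages, uniformly consistent estimation is possible if and only if $\delta\ll\sqrt\varepsilon$. It therefore fails at the window that balances the errors of the reduced filter. For $n=1$ we also find the exact efficiency bound, allowing Gaussian noise of known bounded variance, and construct an estimator that attains it. For $n\ge2$, noiseless data and generic parameters, the local threshold is $\varepsilon^{r_n/(r_n+1)}$ for an integer $r_n$, with $r_2=2$ and $r_n\to\infty$. The same thresholds govern recovery of the slow state.

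## 1. Introduction

A realized measure averages the spot variance over a window, and its logarithm is used to track the persistent part of volatility. Rapid fluctuations disappear from the average but leave a positive shift in its logarithm. Zhang and Zhou [17] identify this convexity adjustment and prove that a reduced filter containing it approximates the full multiscale filter. They also show that the two block errors balance when the window is the geometric mean of the fast and slow time scales. Their model coefficients are known. In applications, the adjustment is a property of fluctuations that the window has been chosen to average out. This paper asks how short the window must be for the data to reveal it.

Consider a scalar slow factor $X$ and $n$ independent stationary Ornstein–Uhlenbeck (OU) factors,
$$
dX_t=f(X_t,Y^1_t,\dots,Y^n_t)\,dt+\sigma\,dW_t,\qquad
dY^a_t=-\frac{\kappa_a}{\varepsilon}Y^a_t\,dt+\sqrt{\frac{2\kappa_av_a}{\varepsilon}}\,dW^a_t ,
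\tag{1.1}
$$
with $X_0=x_0$. Put $Y=\sum_aY^a$ and $v=\sum_av_a$. On a fixed horizon $T$ we observe
$$
Z_k=\log\Big(\frac1\delta\int_{(k-1)\delta}^{k\delta}e^{X_t+Y_t}\,dt\Big)+\sqrt R\,\xi_k,\qquad 1\le k\le K:=\lfloor T/\delta\rfloor ,
\tag{1.2}
$$
where the $\xi_k$ are independent standard normal variables and $R\ge0$. For $n=1$, (1.1) contains the signal dynamics simulated in [17]. The convexity adjustment is $m_{\rm c}=v/2$. The parameter $\theta=(x_0,(\kappa_a,v_a)_{a\le n})$ is unknown, so $\varepsilon$ specifies only the order of the fast time scale.

Three features make the problem difficult when $\varepsilon\ll\delta\ll1$.

1. *Confounded level.* The level of the observations gives $X_t+m_{\rm c}$ and does not separate the two terms.
2. *Confounded variance.* To leading order, a larger fast variance can be offset by faster mean reversion.
3. *Dependent corrections.* The remaining information lies in small departures from Gaussian white noise. These are superposed on a moving slow factor, and the likelihood is not explicit.

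For one fast factor and known bounded $R$, Theorem 3.1 shows that the optimal error is of order
$$
\rho:=\frac{\delta}{\sqrt\varepsilon}\Big(1+\frac{R\delta}{\varepsilon}\Big)^{3/2},
\tag{1.3}
$$
and gives the exact constant. Uniformly consistent estimation is possible precisely when $\rho\to0$. The threshold is $\delta\asymp\sqrt\varepsilon$ without noise and $\delta\asymp\varepsilon^{4/5}$ for fixed $R>0$. In particular, the adjustment cannot be learned at the balanced window of [17], even from exact block averages.

For $n\ge2$ and $R=0$, Theorem 3.2 shows that near generic parameters the threshold is one of
$$
\varepsilon^{2/3},\quad\varepsilon^{3/4},\quad\varepsilon^{4/5},\quad\dots
$$
It is $\varepsilon^{2/3}$ for two factors, and its exponent tends to one as $n\to\infty$. Thus the fast dimension, which affects only the constants in the filter approximation of [17], changes the exponent in the estimation problem.

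The proofs have three parts.

(i) *Cluster integrals.* The cumulants of block averages are described by explicit integrals, which become visible in successive groups as the window shrinks. Finitely many of them determine $v$ locally (Proposition 2.4).

(ii) *Orthogonal expansion of the score.* We differentiate the observation law by Gaussian interpolation and integrate by parts inside individual blocks. Terms involving different sets of blocks are exactly orthogonal. This permits an expansion to any order, however slowly $\delta/\varepsilon$ grows (Proposition 3.7).

(iii) *Moment estimators.* Local contrasts and ratios remove the slow factor and attain the resulting bounds.

The closest earlier work known to us concerns independent increments. Duval [6], following Duval and Hoffmann [7], studies compound Poisson processes sampled at a growing step. She shows that consistent estimation becomes impossible when the step grows faster than the square root of the horizon. In fast time units this is the condition $\delta\gg\sqrt\varepsilon$. Carpentier, Duval and Mariucci [5] give related total variation bounds for Lévy processes. Our results cover dependent blocks and a latent diffusion, include the boundary cases, and supply matching estimators. The dependence between blocks enters both the efficiency constant and the definition of $r_n$.

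Volatility models have been fitted to realized measures by quasi-likelihood and moment methods [2, 3, 4, 8]. Those analyses use windows that are fixed or short relative to the correlation time being estimated. Work on multiscale inference, such as [1, 14, 15], estimates parameters through the homogenized model. That model does not separate $m_{\rm c}$ from the slow level on a fixed horizon.

Our tools are Mayer's graph expansion [16], Kahane's interpolation formula [12], and an iterated covariance identity of the kind used by Nourdin and Peccati [13]. Representing scores by Gaussian integration by parts follows Gobet [10]. Its use to obtain convergence of densities follows Hu, Lu and Nualart [11].

**Notation and Conventions.** We write $N=\delta/\varepsilon$. For random variables, $O(\eta)$ means a bound $C_m\eta$ in $L^m$ for every finite $m$. Estimates are uniform in the block indices and in $\theta\in\Theta$. Constants may depend on $\Theta$, the fixed model data and the order of an expansion. For a tuple $\mathbf j=(j_1,\dots,j_p)$ of block indices, let $e_{\mathbf j}=\exp(\min\mathbf j-\max\mathbf j)$. An estimator is *uniformly consistent* if its error tends to zero in probability uniformly on $\Theta$.

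**Organization of the Paper.** Section 2 states the assumptions and studies the cluster integrals. Section 3 states the main theorems, develops the information bounds and the estimators, and completes the proofs. Section 4 discusses the remaining questions.

## 2. Mathematical Setup and Cluster Integrals

### 2.1. Primitive Assumptions and Removal of the Drift

**Assumption 1.**

- **(A1)** *Noise.* The Brownian motions, the initial values $Y^a_0\sim\mathcal N(0,v_a)$ and the $\xi_k$ are independent. The constant $\sigma$ is positive.
- **(A2)** *Drift.* The function $f$ is locally Lipschitz and satisfies $xf(x,y)\le C(1+x^2+|y|^2)$. It grows at most polynomially in $y$, locally uniformly in $x$.
- **(A3)** *Scales.* Limits are taken along a known sequence $(\varepsilon,\delta,R)$ with $\delta\to0$, $N\to\infty$ and $R$ bounded.
- **(A4)** *Parameters.* $\Theta$ is a compact rectangle with nonempty interior in $\mathbb R\times(0,\infty)^{2n}$.

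**Lemma 2.1.** *Along any sequence of parameters in $\Theta$, the laws of the signal and the observation noise with drift $f$ and with drift zero are mutually contiguous.*

*Proof.* Under either law, (A2) and the Burkholder–Davis–Gundy and Gronwall inequalities bound $\mathbb E\sup_{t\le T}X_t^2$ uniformly. The fast factors have bounded moments, so $\int_0^Tf^2\,dt$ is tight under both laws. Girsanov's theorem then gives equivalence, with a log-likelihood ratio that is tight under both laws. ∎

Uniform consistency and rates in probability therefore do not depend on $f$. **In the proofs we take $f=0$ unless stated otherwise, and measure time in blocks.** Thus $I_k=(k-1,k]$ and $X_t=x_0+\sqrt q\,B_t$, where $B$ is a Brownian motion and $q=\sigma^2\delta\asymp K^{-1}$. The covariance of $Y$ is $\Gamma(N(t-s))$, where
$$
\Gamma(t)=\sum_av_ae^{-\kappa_a|t|}.
$$
For $t\in I_k$ put
$$
w(t)=e^{\sqrt q(B_t-B_{k-1})},\qquad M(dt)=w(t)e^{Y_t-v/2}dt,\qquad A_k=M(I_k).
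$$
With $\mu=x_0+v/2$, the observations are
$$
Z_k=\mu+\sqrt q\,B_{k-1}+\log A_k+\sqrt R\,\xi_k .
\tag{2.1}
$$
Let $A_k^0$ be the value of $A_k$ for $w\equiv1$, and let $Z_k^0=\log A^0_k+\sqrt R\,\xi_k$. Jensen's inequality gives $A_k^{\pm1}=O(1)$, and likewise for $A_k^0$.

By the OU spectral gap, the maximal correlation between the past and the future of the fast factors across a gap of length $t$ is at most $e^{-cNt}$. Consequently, if $G_k$ is a stationary functional of $Y$, $\xi$ and the increments of $B$ on a fixed number of consecutive blocks, then
$$
\Big\|K^{-1}\sum_{k\le K}(G_k-\mathbb EG_k)\Big\|_2\le CK^{-1/2}\|G_1\|_2 .
\tag{2.2}
$$

### 2.2. Cumulants of Block Averages

Let $\gamma=e^\Gamma-1$ and
$$
U_p(s_1,\dots,s_p)=\sum_{\mathsf G}\ \prod_{\{i,l\}\in\mathsf G}\gamma(s_i-s_l),
$$
where the sum is over connected graphs on $\{1,\dots,p\}$. With $s_1=0$, define the *cluster integrals*
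$$
\alpha_p=\int U_p\,ds_2\cdots ds_p,\qquad
\beta_{p,i}=\int U_p\,\Big(\min_{l>i}s_l-\max_{l\le i}s_l\Big)_+ds_2\cdots ds_p
$$
for $p\ge2$ and $1\le i<p$. Reflection gives $\beta_{p,i}=\beta_{p,p-i}$. These integrals are real analytic in the parameters, also across $v_a=0$. We set
$$
\omega=\alpha_2/N,\qquad \varsigma^2=\omega+R,
$$
so that $cN^{-1/2}\le\varsigma\le C$. Let $\mathsf c_{\mathbf j}$ be the joint cumulant of $A^0_{j_1},\dots,A^0_{j_p}$.

**Lemma 2.2.** *For $p\ge2$, up to an error that is $O(e^{-cN}e_{\mathbf j})$ together with its first parameter derivatives,*
$$
\mathsf c_{\mathbf j}=
\begin{cases}
N^{1-p}\alpha_p-N^{-p}\sum_{i=1}^{p-1}\binom pi\beta_{p,i},&\text{if all indices are equal},\\
N^{-p}\beta_{p,i},&\text{if $i$ indices equal $k$ and $p-i$ equal $k+1$},\\
0,&\text{otherwise}.
\end{cases}
\tag{2.3}
$$
*For bounded deterministic $\psi$,*
$$
\int_{I_k}\psi(t)(e^{Y_t-v/2}-1)\,dt=O(\|\psi\|_\infty N^{-1/2}).
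\tag{2.4}
$$
*Any fixed number of the variables $Z^0_k/\varsigma$ converge, with all moments, to independent standard normal variables.*

*Proof.* We have
$$
\mathbb E\prod_ie^{Y_{t_i}-v/2}=\prod_{i<l}\big(1+\gamma(N(t_i-t_l))\big).
$$
Expanding the product gives a sum over all graphs, so the joint cumulant is the connected part $U_p(Nt)$. Both $U_p(s)$ and its parameter derivatives are bounded by $Ce^{-c\operatorname{diam}s}$. A change of variables gives
$$
\mathsf c_{\mathbf j}=N^{1-p}\int U_p(s)\,\big|\{t:t+s_l/N\in I_{j_l}\text{ for all }l\}\big|\,ds_2\cdots ds_p .
$$
When $\operatorname{diam}s<N$, the length in the integrand equals $1-\operatorname{diam}s/N$ in the first case of (2.3). It equals $N^{-1}(\min_{l>i}s_l-\max_{l\le i}s_l)_+$ in the second case, with the indices in increasing order, and zero in the third. The remaining region gives the stated error. Formula (2.3) now follows from
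$$
\operatorname{diam}s=\sum_{\emptyset\ne J\subsetneq\{1,\dots,p\}}\Big(\min_{J^c}s-\max_Js\Big)_+ .
$$

The $p$th cumulant of the integral in (2.4) is similarly $O(\|\psi\|_\infty^pN^{1-p})$, which proves (2.4). Finally, the cumulants of $(A_k^0-1)/\sqrt\omega$ converge to those of independent standard normal variables, and $\log A^0_k=A^0_k-1+O(N^{-1})$. ∎

For $n=1$ define
$$
g(v)=\frac{\alpha_3}{\alpha_2^2}-3=\frac{\iint\gamma(s)\gamma(t)\gamma(s-t)\,ds\,dt}{(\int\gamma)^2},\qquad
h(v)=\frac{\beta_{2,1}}{\alpha_2^2}=\frac{\int_0^\infty t\gamma(t)\,dt}{(\int\gamma)^2}.
\tag{2.5}
$$
Neither depends on $\kappa_1$, so both may be computed with $\gamma(t)=\exp(ve^{-|t|})-1$.

**Lemma 2.3.** *For every $v>0$, $g'(v)>0$ and $h'(v)<0$.*

*Proof.* The function
$$
\ell(t)=\partial_v\log\gamma(t)=\frac{e^{-|t|}}{1-\exp(-ve^{-|t|})}
$$
is positive and decreasing in $|t|$. Write $\langle\ell\rangle_\psi=\int\ell\psi\gamma\big/\int\psi\gamma$. Then
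$$
(\log g)'=3\langle\ell\rangle_{\gamma*\gamma}-2\langle\ell\rangle_1,\qquad
(\log h)'=\langle\ell\rangle_{|t|}-2\langle\ell\rangle_1 .
$$
Since $\gamma$ is a mixture of indicators of symmetric intervals, $\gamma*\gamma$ decreases in $|t|$. Chebyshev's association inequality gives $\langle\ell\rangle_{\gamma*\gamma}\ge\langle\ell\rangle_1\ge\langle\ell\rangle_{|t|}$, and both signs follow. ∎

### 2.3. The Level at Which the Adjustment Is Determined

After standardization, $\alpha_p$ enters (2.3) at order $N^{-(p-2)/2}$ and $\beta_{p,i}$ at order $N^{-p/2}$. We collect the integrals that appear up to order $N^{-r/2}$ in the vector
$$
\mathcal J_r=\big(\alpha_p,\ 2\le p\le r+2;\quad \beta_{p,i},\ 2\le p\le r,\ 1\le i\le p/2\big).
$$
It has $\lfloor(r+2)^2/4\rfloor$ entries. Let $\operatorname{rk}_r(n)$ and $\operatorname{rk}^+_r(n)$ be the maximal ranks of the Jacobians of $\mathcal J_r$ and $(\mathcal J_r,v)$ on $(0,\infty)^{2n}$. By analyticity, each is attained on a dense open set of full measure. Define
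$$
r_n=\min\{r\ge0:\operatorname{rk}_r^+(n)=\operatorname{rk}_r(n)\}.
\tag{2.6}
$$

**Proposition 2.4.** *The convexity adjustment satisfies*
$$
m_{\rm c}=\lim_{p\to\infty}p^{-2}\log\alpha_p ,
\tag{2.7}
$$
*and every $r_n$ is finite. For $r\ge1$, at most $\lfloor(r+2)^2/4\rfloor-2$ integers $n\ge2$ satisfy $r_n\le r$. In particular, $r_n\ge2$ for $n\ge2$, and $r_n\to\infty$. Moreover, $r_1=1$ and $r_2=2$.*

*Proof. Step 1.* We prove (2.7) and finiteness. The graphs containing a given spanning tree contribute $\prod_{\rm tree}\gamma\prod_{\rm other}(1+\gamma)$ to $U_p$. Sum over all trees for an upper bound. For a lower bound, use one tree and restrict to $s_l\in[0,\eta]$. This gives
$$
(\eta\gamma(\eta))^{p-1}e^{\Gamma(\eta)\binom{p-1}2}\le\alpha_p\le p^{p-2}\alpha_2^{p-1}e^{v\binom p2}.
$$
Letting $p\to\infty$ and then $\eta\to0$ proves (2.7).

The ranks $\operatorname{rk}_r(n)\le2n$ are nondecreasing in $r$, hence constant from some $r_*$ on. Where $D\mathcal J_{r_*}$ has maximal rank, every $\alpha_p$ is therefore constant on the local level manifolds of $\mathcal J_{r_*}$. By (2.7), so is $v$. Thus $r_n\le r_*$.

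*Step 2.* We prove the counting bound. Setting $v_n=0$ shows that $\operatorname{rk}_r(n)\ge\operatorname{rk}_r(n-1)$. We claim that the inequality is strict when $r_n\le r$.

Otherwise $\operatorname{rk}_r^+(n)=\operatorname{rk}_r(n)=\operatorname{rk}_r(n-1)$. Choose a point of maximal rank for $n-1$ factors, and a maximal set of entries $J_i$ of $\mathcal J_r$ whose differentials are independent there. Append a factor with $v_n=0$ and arbitrary rate $\kappa_n$. At the resulting point, the rank equality gives $dv=\sum_ic_i\,dJ_i$. The coefficients are determined by the first $2n-2$ coordinates, so they do not depend on $\kappa_n$. The $v_n$ coordinate reads
$$
1=\sum_ic_i\,\partial_{v_n}J_i .
$$
Since $\partial_{v_n}\gamma(t)=e^{\Gamma(t)-\kappa_n|t|}$, dominated convergence shows that the right side tends to zero as $\kappa_n\to\infty$. This proves the claim.

By Lemma 2.3, $\operatorname{rk}_r(1)=2$ for $r\ge1$, and the counting bound follows. Since $\alpha_2$ is proportional to $1/\kappa_1$ when $n=1$, it does not determine $v$, so $r_1=1$.

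*Step 3.* We show that $\operatorname{rk}_2(2)=4$. Put $\tau=\alpha_3-3\alpha_2^2$ and consider
$$
\alpha_2,\qquad\beta_{2,1},\qquad\tau,\qquad\alpha_4-16\alpha_2^3-12\alpha_2\tau .
$$
The last expression removes the trees and the triangles with a pendant edge. Multiply both variances by $\eta$ and let $\eta\to0$. After division by constants and powers of $\eta$, the four functions converge locally in $C^1$ to
$$
u_1+u_2,\qquad \frac{u_1}{\kappa_1}+\frac{u_2}{\kappa_2},\qquad\int\widehat\Gamma^3,\qquad\int\widehat\Gamma^4,
$$
where $u_a=2v_a/\kappa_a$ and $\widehat\Gamma(z)=\sum_au_a/(1+z^2/\kappa_a^2)$. Now replace $\kappa_2$ by $\Lambda\kappa_2$ at fixed $u_a$, divide the last two functions by $\Lambda$, and let $\Lambda\to\infty$. Up to constants, the $C^1$ limit is
$$
(u_1+u_2,\ u_1/\kappa_1,\ u_2^3\kappa_2,\ u_2^4\kappa_2).
$$
This is a local diffeomorphism. Hence $\operatorname{rk}_2(2)=4$ and $r_2=2$. ∎

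Let $\Omega_n$ be the dense open set of full measure on which the Jacobians of $\mathcal J_r$ and $(\mathcal J_r,v)$ have maximal rank for both $r=r_n-1$ and $r=r_n$. The constant rank theorem has two consequences near each point of $\Omega_n$. First, $v$ is a smooth function of $\mathcal J_{r_n}$. Second, there is a smooth curve through the point, parametrized by $v$, on which $\mathcal J_{r_n-1}$ is constant.

## 3. Estimation Theory for the Convexity Adjustment

### 3.1. Main Theorems

We state the results for $v=2m_{\rm c}$. For $n=1$ put
$$
\mathcal I(\theta)=K\omega^4\left[\frac{g'(v)^2}{6(\omega+R)^3}+\frac{h'(v)^2}{(\omega+R)^2}\right].
\tag{3.1}
$$
By Lemma 2.3, $\mathcal I\asymp KN^{-4}\varsigma^{-6}\asymp\rho^{-2}$.

**Theorem 3.1 (Threshold and efficiency for one fast factor).** *Suppose Assumption 1 holds with $n=1$, and let $\rho$ be given by (1.3).*

*(i) A uniformly consistent estimator of $v$ exists if and only if $\rho\to0$. The condition is necessary even when $f$ and $\sigma$ are known.*

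*(ii) If $\rho\to0$, there is an estimator $\hat v$, using neither $f$ nor $\sigma$, such that uniformly on $\Theta$,*
$$
\sqrt{\mathcal I(\theta)}\,(\hat v-v)\Longrightarrow\mathcal N(0,1).
$$

*(iii) If $\rho\to0$, $f=0$ and $\sigma$ is known, then for every nonempty open $\Theta'\subset\Theta$,*
$$
\liminf\ \inf_{\tilde v}\ \sup_{\theta\in\Theta'}\ \mathcal I(\theta)\,\mathbb E_\theta(\tilde v-v)^2\ge1,
$$
*where the infimum is over all estimators.*

**Theorem 3.2 (Thresholds for several fast factors).** *Suppose Assumption 1 holds with $n\ge2$ and $R=0$. Let $\Theta$ be a sufficiently small rectangle centered at a point of $\mathbb R\times\Omega_n$. Put $r=r_n$ and $\rho_r=(\delta^{r+1}/\varepsilon^r)^{1/2}$.*

*(i) A uniformly consistent estimator of $v$ exists if and only if $\delta/\varepsilon^{r/(r+1)}\to0$. The condition is necessary even when $f$ and $\sigma$ are known.*

*(ii) In that case, there is an estimator with error $O_{\mathbb P}(\rho_r+e^{-cN})$ uniformly on $\Theta$. For $f=0$, every estimator has maximal root mean square error at least $c\rho_r$.*

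The exponential term is negligible as soon as $N\ge\log^2(1/\varepsilon)$.

**Corollary 3.3 (Recovery of the slow state).** *In the setting of either theorem, $X_T+m_{\rm c}$ always has a uniformly consistent estimator. The slow state $X_T$ has one if and only if the condition in part (i) holds.*

**Remark 3.4 (Skewness and serial correlation).** The first term in (3.1) comes from skewness and the second from the covariance of adjacent blocks. Without noise the first dominates, and
$$
\mathcal I\sim\frac{T\varepsilon}{\delta^2}\cdot\frac{\alpha_2\,g'(v)^2}{6}.
$$
This information is lost in the Gaussian model obtained by averaging $X+Y$ instead of its exponential. Given $X$, that model has covariance matrix $2v(\kappa_1N)^{-1}I+O(N^{-2})$ in operator norm, and the remainder obeys the same bound after differentiation. Along a curve with $v/\kappa_1$ and $x_0$ fixed, its Fisher information is $O(K/N^2)$. Consistency in that model therefore requires $\delta\ll\varepsilon^{2/3}$.

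**Remark 3.5 (Large noise and the initial state).** In [17] the noise variance satisfies $R\ge R_0/\delta$, which lies outside (A3). No window with $\varepsilon\ll\delta\ll1$ then permits consistency. Indeed, couple two parameters with the same $\mu$ through the same $B$. The Gaussian comparison used in [17, Lemma 3.11] bounds their total variation distance by $C\{K(N^{-1}+q)/R\}^{1/2}\to0$, and Lemma 2.1 restores the drift. In all these statements it matters that $x_0$ is unknown. With bounded noise and known $x_0$, the first observations reveal $m_{\rm c}$.

### 3.2. Orthogonal Expansion of the Score

A linear functional of $\varphi\in C_b^\infty(\mathbb R^K)$ has *weight* $S$ if it equals $\mathbb E[S\varphi(Z)]$. We seek a weight of small $L^2$ norm for the parameter derivative of $\mathbb E\varphi(Z)$.

Let $b_k(t)=\sin(\pi(t-k+1))\mathbf 1_{I_k}(t)$. These functions are orthogonal in the Cameron–Martin space of $Y^1$, with common squared norm
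$$
\|b\|^2=\frac1{2v_1\kappa_1N}\int(b_k'+\kappa_1Nb_k)^2\,dt\asymp N .
$$
Hence
$$
Y=Y^\perp+\sum_k\zeta_kb_k/\|b\|,
$$
where the $\zeta_k$ are independent standard normal variables, independent of $Y^\perp$. Each $\zeta_k$ is a functional of $Y^1$ on the closure of $I_k$.

Write $G=O_*(\eta)$ if $G$ and its derivatives of each fixed order in $(\zeta,\xi)$ are $O(\eta)$. Such bounds multiply. By (2.4),
$$
A_k^{-1}=1+O_*(N^{-1/2}+\sqrt q).
\tag{3.2}
$$
If $k$ occurs $p_k$ times in $\mathbf j$, put
$$
A_{\mathbf j}=\prod_iA_{j_i},\qquad
\mathcal D_{\mathbf j}=\prod_{k:\,p_k\ge1}\partial_k(\partial_k-1)\cdots(\partial_k-p_k+1).
$$
By (2.1), differentiating $\varphi(Z)$ with respect to $A_{j_1},\dots,A_{j_p}$ gives $A_{\mathbf j}^{-1}\mathcal D_{\mathbf j}\varphi(Z)$.

**Lemma 3.6.** *Fix $p$. For $\mathbf j\in\{1,\dots,K\}^p$, suppose that $G_{\mathbf j}=O_*(\eta e_{\mathbf j})$ depends on $(\zeta_k,\xi_k)$ only when $k$ occurs in $\mathbf j$. Then $\sum_{\mathbf j}\mathbb E[G_{\mathbf j}\mathcal D_{\mathbf j}\varphi(Z)]$ has a weight of norm at most $C\sqrt K\,\eta\,\varsigma^{-p}$.*

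*Proof.* Put $\chi_k=A_k^{-1}\int b_k\,dM$. Jensen's inequality on the middle half of $I_k$ gives $\chi_k^{-1}=O_*(1)$. Also $\partial Z_j/\partial\zeta_k=\mathbf 1_{\{j=k\}}\chi_k/\|b\|$. Define
$$
\partial_k^*G=
\begin{cases}
\|b\|\,(\zeta_k-\partial_{\zeta_k})(G/\chi_k),&R\le1/N,\\
R^{-1/2}(\xi_k-\partial_{\xi_k})G,&R>1/N.
\end{cases}
$$
One-dimensional Gaussian integration by parts gives
$$
\mathbb E[G\,\partial_k\varphi(Z)]=\mathbb E[\varphi(Z)\,\partial_k^*G].
$$
The operator $\partial_k^*$ maps $O_*(\eta)$ to $O_*(\eta/\varsigma)$. These operators commute, and $\partial_k^*G$ integrates to zero in $(\zeta_k,\xi_k)$.

Apply them to each monomial of $\mathcal D_{\mathbf j}$. Since $\varsigma$ is bounded, we obtain a weight $S_{\mathbf j}=O(\eta e_{\mathbf j}\varsigma^{-p})$. Every monomial contains each index of $\mathbf j$. Thus $S_{\mathbf j}$ integrates to zero in $(\zeta_k,\xi_k)$ when $k$ occurs in $\mathbf j$, and it does not depend on that pair otherwise. Weights belonging to different sets of indices are therefore orthogonal. Each set arises from boundedly many tuples, and $\sum_{\mathbf j}e_{\mathbf j}^2\le CK$. ∎

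We consider smooth curves in $\Theta$ parametrized by $v$. They may depend on $N$, but their derivatives are uniformly bounded. A dot denotes differentiation along the curve.

**Proposition 3.7.** *Fix $P\ge3$ and suppose that $\dot\omega=O(N^{-2})$. Then*
$$
\frac d{dv}\mathbb E\varphi(Z)=\dot\mu\sum_k\mathbb E\,\partial_k\varphi(Z)
+\sum_{p=2}^{P-1}\frac1{p!}\sum_{\mathbf j\in\{1,\dots,K\}^p}\dot{\mathsf c}_{\mathbf j}\,\mathbb E\big[A_{\mathbf j}^{-1}\mathcal D_{\mathbf j}\varphi(Z)\big]+\mathbb E[S'\varphi(Z)],
\tag{3.3}
$$
*where*
$$
\|S'\|_2\le C\big(N^{-2}\varsigma^{-3}+\sqrt K\,N^{1-P}\varsigma^{-P}\big).
$$

*Proof.* The first term comes from the shift in (2.1). For the others, condition on $(B,\xi)$ and denote the conditional expectation by $\mathbb E^B$. Let $\Psi$ be a smooth function of $A=(A_k)$ whose derivatives are bounded by polynomials in the $A_k^{\pm1}$.

*Step 1.* We expand the derivative of $\mathbb E^B\Psi(A)$. Gaussian interpolation gives
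$$
\frac d{dv}\mathbb E^B\Psi(A)=\frac12\sum_{j,k}\mathbb E^B\Big[\partial_{jk}\Psi(A)\int_{I_j}\!\int_{I_k}\dot\Gamma(N(s-t))\,M(ds)M(dt)\Big].
\tag{3.4}
$$
For Riemann sums, this is differentiation of a Gaussian expectation in its covariance; the factor $e^{-v/2}$ cancels the first-order terms. The integrated identity passes to the limit because all positive and negative moments of the sums are bounded.

Let $\Lambda$ be a linear combination of values of $Y$, with variance $V$. By the Cameron–Martin theorem, multiplication by $e^{u\Lambda-u^2V/2}$ shifts $Y_t$ by $u\operatorname{Cov}(\Lambda,Y_t)$. Differentiating in $u$ and integrating over $[0,1]$ yields
$$
\mathbb E^B[e^\Lambda\Psi]=\mathbb Ee^\Lambda\;\mathbb E^B\Psi
+\sum_l\mathbb E^B\Big[\partial_l\Psi\int_0^1e^{u\Lambda+(1-u^2)V/2}du\int_{I_l}\operatorname{Cov}(\Lambda,Y_t)\,M(dt)\Big].
$$
Apply this identity $P-2$ times under the integrals in (3.4). The result is
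$$
\frac d{dv}\mathbb E^B\Psi=\sum_{p=2}^{P}\ \sum_{\mathbf j\in\{1,\dots,K\}^p}\mathbb E^B[G_{\mathbf j}\,\partial_{\mathbf j}\Psi].
\tag{3.5}
$$
For $p<P$, the coefficient $G_{\mathbf j}$ depends only on $B$, and we take it symmetric in $\mathbf j$.

For $p=P$, it is an integral over $I_{j_1}\times\dots\times I_{j_P}$ and auxiliary variables in $[0,1]$. The integrand is $\prod_iw(t_i)e^{a_iY_{t_i}}$, with $0\le a_i\le1$, multiplied by a deterministic kernel. Each application of the identity joins the new time to an earlier one by a covariance. The kernel is therefore bounded by $Ce^{-cN\operatorname{diam}t}$, and $G_{\mathbf j}=O_*(N^{1-P}e_{\mathbf j})$. This coefficient involves $Y$ only on the blocks of $\mathbf j$. By Lemma 3.6, the terms of order $P$ have a weight of norm at most $C\sqrt KN^{1-P}\varsigma^{-P}$.

*Step 2.* We identify the other coefficients. Let $\mathsf c_{\mathbf j}^B$ be the conditional cumulants of $A$. Differentiating the formal moment–cumulant relation shows that, for polynomial $\Psi$,
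$$
\frac d{dv}\mathbb E^B\Psi=\sum_{p\ge2}\frac1{p!}\sum_{\mathbf j}\dot{\mathsf c}^B_{\mathbf j}\,\mathbb E^B\partial_{\mathbf j}\Psi .
$$
There is no first-order term, because $\mathbb E^BA_k=\int_{I_k}w$ is constant along the curve. Comparing with (3.5) on polynomials of successively higher degree gives $G_{\mathbf j}=\dot{\mathsf c}^B_{\mathbf j}/p!$ for $p<P$.

*Step 3.* We remove the slow factor from these coefficients. We have
$$
\dot{\mathsf c}^B_{\mathbf j}-\dot{\mathsf c}_{\mathbf j}=\int_{I_{j_1}\times\dots\times I_{j_p}}\dot U_p(Nt)\Big(\prod_iw(t_i)-1\Big)dt=O(\sqrt q\,N^{1-p}e_{\mathbf j}).
$$
For $p=2$ we need the stronger bound $O(\sqrt qN^{-2}e_{\mathbf j})$. It holds for distinct blocks, since the kernel then has integral $O(N^{-2}e_{\mathbf j})$ in absolute value. Within one block, write
$$
w(s)w(t)-1=\tfrac12(w(s)^2-1)+\tfrac12(w(t)^2-1)-\tfrac12(w(s)-w(t))^2 .
$$
The last term is $O(q|s-t|)$ and contributes $O(qN^{-2})$. The first two contribute $O(\sqrt qN^{-2})$, because $\dot\omega=O(N^{-2})$ and
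$$
\int_{I_k}\dot\gamma(N(s-t))\,dt=\dot\omega+O\big(N^{-1}e^{-cN\operatorname{dist}(s,\partial I_k)}\big).
$$
Apply Lemma 3.6, using $Kq\le C$ and $N\varsigma\ge1$. All these differences together have a weight of norm at most $CN^{-2}\varsigma^{-3}$. ∎

Lemma 3.6 gives the correct orders of magnitude. To obtain the constant in (3.1), we project the leading weights.

**Lemma 3.8.** *Let $n=1$. Uniformly in real $a,a'$, the functional*
$$
a\varsigma^3\sum_{k\le K}\mathbb E\,\partial_k^3\varphi(Z)+a'\varsigma^2\sum_{k<K}\mathbb E\,\partial_k\partial_{k+1}\varphi(Z)
$$
*has a weight of squared norm $(1+o(1))K(6a^2+a'^2)$.*

*Proof. Step 1.* We construct the weight. Let $\mathcal H=\sigma(B,Y_0,Y_1,\dots,Y_K)$, which is independent of $(\zeta,\xi)$. Given $\mathcal H$, the blocks are independent by the Markov property, and
$$
F_k=\varsigma^{-1}\Big(\log A_k-\log\int_{I_k}w+\sqrt R\,\xi_k\Big)
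$$
is an affine function of $Z_k$. Integration by parts remains valid conditionally on $\mathcal H$. Hence $F_k$ has a smooth conditional density $\mathsf p_k$, and
$$
\pi_{k,i}:=\mathbb E\big[(\varsigma\partial_k^*)^i1\mid\mathcal H,Z\big]=(-1)^i\,\mathsf p_k^{(i)}(F_k)/\mathsf p_k(F_k).
$$
Both $\pi_{k,i}$ and $\|\mathsf p_k^{(i)}\|_{L^1}$ are $O(1)$. The functional has weight
$$
a\sum_k\pi_{k,3}+a'\sum_k\pi_{k,1}\pi_{k+1,1}.
$$
Its summands are orthogonal, since the $\pi_{k,i}$ are conditionally centered and conditionally independent for distinct $k$.

*Step 2.* We compute their norms. By (2.4),
$$
F_k=\varsigma^{-1}(A_k^0-1+\sqrt R\,\xi_k)+o_{\mathbb P}(1).
$$
On $I_k$, the process $Y$ is the sum of an OU bridge independent of $\mathcal H$ and a term bounded by $(|Y_{k-1}|+|Y_k|)e^{-cN\operatorname{dist}(t,\partial I_k)}$. Deleting that term changes $A^0_k$ by $O(N^{-1})$. Thus $F_k$ differs by $o_{\mathbb P}(1)$ from a variable independent of $\mathcal H$. By Lemma 2.2, its conditional law converges weakly in probability to $\mathcal N(0,1)$.

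Densities whose first five derivatives are bounded in $L^1$ form a relatively compact set in $C^3_{\rm loc}$. The convergence therefore holds in $C^3_{\rm loc}$, in probability. It follows that
$$
\pi_{k,1}=F_k+o_{\mathbb P}(1),\qquad \pi_{k,3}=F_k^3-3F_k+o_{\mathbb P}(1).
$$
The moment bounds and Lemma 2.2 now give $\mathbb E\pi_{k,3}^2\to6$ and $\mathbb E(\pi_{k,1}\pi_{k+1,1})^2\to1$. ∎

We use the following form of the van Trees inequality [9]. Suppose that $\frac d{dv}\mathbb E\varphi(Z)$ has a weight of squared norm at most $\bar{\mathcal I}$ along a curve on which $v$ ranges over an interval of length $\lambda$. Then every estimator satisfies
$$
\sup_{\rm curve}\mathbb E(\tilde v-v)^2\ge\big(\bar{\mathcal I}+4\pi^2/\lambda^2\big)^{-1}.
\tag{3.6}
$$
To check this, let $m(v)=\mathbb E\varphi(Z)$. The weight is centered, so $m'^2\le\bar{\mathcal I}\operatorname{Var}\varphi(Z)$. The squared-cosine density $\varpi$ on the interval has Fisher information $4\pi^2/\lambda^2$, and
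$$
1=\int\varpi'(m-v)\,dv+\int\varpi m'\,dv .
$$
The Cauchy–Schwarz inequality gives (3.6) for the Bayes risk of $\varphi$. Density in $L^2$ of the mixture law extends it to all estimators.

### 3.3. Moment Statistics and Removal of the Slow Factor

Let $\nu_k(dt)=e^{Y_t-v/2}\mathbf 1_{I_k}(t)\,dt/A_k^0$, a probability measure. Then
$$
Z_k=\mu+Z^0_k+D_k,\qquad D_k=\log\int e^{\sqrt qB_t}\nu_k(dt).
$$
Put $D'_k=\sqrt q\int B\,d\nu_k$ and $D''_k=\sqrt q\int_{I_k}B\,dt$. A *contrast* $\Delta$ is a fixed linear combination of finitely many nearby entries whose coefficients sum to zero. For every contrast,
$$
\Delta D=\Delta D'+O(q),\qquad \Delta D'=\Delta D''+O(\sqrt{q/N}),\qquad \Delta D''=O(\sqrt q).
\tag{3.7}
$$
The first bound is Hoeffding's lemma under $\nu_k$, and the third is immediate. The second follows from (2.4) and
$$
D_k'-D_k''=\sqrt q\int_{I_k}\{\nu_k([t,k])-(k-t)\}\,dB_t .
$$
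Given $(Y,\xi)$, contrasts of $D'$ are jointly centered Gaussian. Contrasts of $D''$ are independent of $(Y,\xi)$.

Fix an integer $L\ge1$ and let $\bar Z_k^{\,i}=L^{-1}\sum_{l=1}^LZ_{k+2iL+l}$ for $i=1,2,3$. With averages taken over $2\le k\le K-7L$, define
$$
\begin{aligned}
V_1&=\operatorname{avg}\,(Z_k-\bar Z_k^1)(Z_{k-1}-\bar Z_k^2),\\
V_2&=\operatorname{avg}\,(Z_k-\bar Z_k^1)(Z_k-\bar Z_k^2)-R,\\
V_3&=\operatorname{avg}\,(Z_k-\bar Z_k^1)(Z_k-\bar Z_k^2)(Z_k-\bar Z_k^3).
\end{aligned}
$$
Let $V_i^0$ be the same statistics computed from $Z^0$.

**Lemma 3.9.** *Let $n=1$, let $\rho\to0$, and fix $L$.*

*(a) Locally in $C^1$, as functions of $(\kappa_1,v)$,*
$$
N\,\mathbb EV_2^0\to\alpha_2,\qquad N^2\,\mathbb EV_3^0\to\alpha_2^2g(v),\qquad N^2\,\mathbb EV_1^0\to\alpha_2^2h(v).
$$

*(b) The pair*
$$
\sqrt K\,\big(\varsigma^{-3}(V_3^0-\mathbb EV_3^0),\ \varsigma^{-2}(V_1^0-\mathbb EV_1^0)\big)
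$$
*converges to independent centered normal variables with variances $6+O(L^{-1/2})$ and $1+O(L^{-1/2})$.*

*(c) In $L^2$, $V_3-V_3^0$ is $O(\varsigma^2/K)$, and $V_i-V_i^0$ is $O(1/K)$ for $i=1,2$.*

*Proof. Step 1.* We compute the means, which do not depend on $R$. Expand each summand to degree four in the variables $A_j^0-1$. The remainder has mean $O(N^{-5/2})$. Its second derivatives are $O(N^{-3/2})$, so (3.4), which holds in any parameter direction, bounds the derivative of its mean by $O(N^{-5/2})$ as well. By Lemma 2.2, the mean of the Taylor polynomial is a polynomial in $N^{-1}$ with smooth coefficients, up to an error exponentially small in $C^1$. It therefore suffices to find the pointwise limits.

The three averaging windows are separated by whole blocks from one another and from block $k$. Up to exponentially small errors, the means of $V_2^0$, $V_3^0$ and $V_1^0$ are thus the variance, third cumulant and lag-one covariance of $\log A_k^0$. The variance is asymptotic to $\omega$. With $a_k=A_k^0-1$, the third cumulant is
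$$
\mathbb Ea_1^3-\tfrac32\operatorname{Var}(a_1^2)+O(N^{-5/2})=(3+g)\omega^2-3\omega^2+O(N^{-5/2}).
$$
In the covariance, the terms of degrees three and four are $O(N^{-3})$ by (2.3). The leading term is $\operatorname{Cov}(a_1,a_2)\sim h\omega^2$. This proves (a).

*Step 2.* We prove the central limit theorem. The standardized summands are stationary, have bounded moments, and mix exponentially at a uniform rate. Split the sum into stretches of length $K^{1/4}$ separated by gaps of length $K^{1/8}$. The gaps are negligible in $L^2$, the stretches are asymptotically independent, and Lyapunov's fourth-moment condition holds.

By Lemma 2.2 and dominated convergence, the limiting covariance can be computed with $Z_k^0/\varsigma$ replaced by independent standard normal variables $F_k$. The cubic and quadratic statistics are then uncorrelated by parity. The first-chaos part of the cubic summand is a contrast, so its sum telescopes. The parts containing no window average are $F_k^3-3F_k$ and $F_kF_{k-1}$, with long-run variances $6$ and $1$. Every other Wick product contains a window average. Its coefficients, modulo translation, form a probability distribution with atoms at most $1/L$. Its long-run variance is therefore $O(1/L)$, and (b) follows.

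*Step 3.* We remove the slow factor. Since $\rho\to0$, we have $Nq\to0$, and so $q\le\varsigma^2$ eventually. Contrasts of $Z^0$ are centered and $O(\varsigma)$. Each summand of $V_3-V_3^0$ is consequently $O(\varsigma^2\sqrt q)$.

Its mean is $O(\varsigma^2q)$. Indeed, in terms with one or three factors $\Delta D$, replacing $D$ by $D'$ gives mean zero. In terms with two such factors, replacing $D$ by $D''$ gives mean zero. By (3.7), each replacement costs $O(\varsigma^2q)$. Now apply (2.2) and $q\asymp1/K$. For the quadratic statistics, the summands of the difference are $O(\sqrt q)$ with mean $O(q)$, and the same argument applies. ∎

### 3.4. Proof of Theorem 3.1

*Step 1.* We construct a least favorable curve. Choose an interior point $\theta_*$, with corresponding values $v_*,\omega_*,\mu_*$. For $v$ in a short fixed interval about $v_*$, determine $\kappa_1$ and $x_0$ by
$$
\omega=\omega_*+\omega_*^2\,(g+2h)(v),\qquad \mu=\mu_*+\tfrac16\omega_*^2\,g(v).
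$$
If the interval is short enough, the curve lies in any prescribed neighborhood of $\theta_*$ for large $N$. It satisfies $\dot\omega=O(N^{-2})$. By Lemma 2.2, up to errors $O(N^{-3})$,
$$
6\dot\mu=\dot{\mathsf c}_{kk}=\dot{\mathsf c}_{kkk}=g'\omega^2,\qquad \dot{\mathsf c}_{k,k+1}=h'\omega^2 .
$$
All remaining cumulants of orders two and three have derivatives $O(N^{-3}e_{\mathbf j})$.

Apply Proposition 3.7 with $P=4$. Discard these errors and replace $A_{\mathbf j}^{-1}$ by one using (3.2). By Lemma 3.6, the discarded terms and $S'$ have total weight $o(\sqrt KN^{-2}\varsigma^{-3})=o(\sqrt{\mathcal I})$. Since
$$
\partial+3\partial(\partial-1)+\partial(\partial-1)(\partial-2)=\partial^3,
$$
the remaining functional is
$$
\frac{g'\omega^2}6\sum_k\mathbb E\,\partial_k^3\varphi(Z)+h'\omega^2\sum_k\mathbb E\,\partial_k\partial_{k+1}\varphi(Z).
$$
Lemma 3.8 now shows that $\frac d{dv}\mathbb E\varphi(Z)$ has a weight of squared norm at most $(1+o(1))\mathcal I$. This holds whether or not $\rho\to0$.

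*Step 2.* We deduce the lower bounds. If $\rho\to0$, the second term in the denominator of (3.6) is negligible. The ratio of the largest to the smallest value of $\mathcal I$ on the curve can be made arbitrarily close to one by shortening the interval. This proves (iii).

If $\rho\not\to0$, then $\mathcal I$ is bounded along a subsequence, and (3.6) bounds the maximal risk away from zero. A uniformly consistent estimator, truncated to the range of $v$, would have vanishing maximal risk. Together with Lemma 2.1, this proves necessity in (i).

*Step 3.* We construct the estimator when $\rho\to0$. Fix $L$ and a compact rectangle of pairs $(\kappa_1,v)$ whose interior contains those allowed by $\Theta$. For $i=1,3$, choose a point of this rectangle that minimizes the distance between
$$
(NV_2,\ N^2V_i)\qquad\text{and}\qquad(N\,\mathbb EV_2^0,\ N^2\,\mathbb EV_i^0).
$$
Let $\hat v_i$ be its $v$ coordinate. By Lemma 2.3, the limiting maps in Lemma 3.9(a) are injective with invertible derivative. Their $C^1$ approximations are therefore uniformly bi-Lipschitz for large $N$.

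By (2.2) and Lemma 3.9(c),
$$
N(V_2-\mathbb EV_2^0)=O_{\mathbb P}\big(N\varsigma^2/\sqrt K+N/K\big)=o_{\mathbb P}(\rho),\qquad N^2(V_3-V_3^0)=o_{\mathbb P}(\rho).
$$
Linearizing the inverse map gives
$$
\hat v_3-v=\frac{V_3^0-\mathbb EV_3^0}{\omega^2g'(v)}+o_{\mathbb P}(\rho).
$$
When $R\ge1/L$, the same argument gives
$$
\hat v_1-v=\frac{V_1^0-\mathbb EV_1^0}{\omega^2h'(v)}+o_{\mathbb P}(\rho).
$$
Set $\hat v^L=\hat v_3$ if $R<1/L$. Otherwise set
$$
\hat v^L=\frac{g'(\hat v_3)^2\,\hat v_3+6Rh'(\hat v_3)^2\,\hat v_1}{g'(\hat v_3)^2+6Rh'(\hat v_3)^2}.
$$
In the first case, the second term of (3.1) is asymptotically a fraction $O(1/L)$ of the first. In the second case, $\varsigma^2/R\to1$ and the coefficients are asymptotically proportional to the two terms of (3.1). By Lemma 3.9(b), every subsequential limit of $\sqrt{\mathcal I}(\hat v^L-v)$ is centered normal with variance $1+O(L^{-1/2})$.

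*Step 4.* We let $L$ grow and restore the drift. For fixed $L$, the same normal limit holds for $\hat v^L(Z^0)$, and
$$
\hat v^L(Z)-\hat v^L(Z^0)=o_{\mathbb P}(\rho),
$$
uniformly in $\theta$ and $\sigma\le L$. By a diagonal argument, choose $L\to\infty$ so slowly that this relation persists and $\sqrt{\mathcal I}(\hat v^L(Z^0)-v)\Rightarrow\mathcal N(0,1)$ uniformly. The relation extends to every $f$ by Lemma 2.1, and the law of $Z^0$ does not depend on $f$. This proves (ii), and hence sufficiency in (i). ∎

### 3.5. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Here $\varsigma\asymp N^{-1/2}$ and $\rho_r^2\asymp N^r/K$.

*Step 1.* We prove the lower bounds. Take a curve through the center of $\Theta$, parametrized by $v$, on which $\mathcal J_{r-1}$ and $\mu$ are constant. Then $\dot\omega=0$. Lemma 2.2 gives
$$
N^{p/2}\dot{\mathsf c}_{\mathbf j}=O(N^{-r/2}e_{\mathbf j}),\qquad 2\le p\le r+1.
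$$
Apply Proposition 3.7 with $P=r+2$, and then Lemma 3.6. The derivative of $\mathbb E\varphi(Z)$ has a weight of squared norm at most $C(N^{-1}+KN^{-r})$. Inequality (3.6) proves the risk bound in (ii). It also proves necessity in (i), as in Step 2 of the preceding proof.

*Step 2.* We estimate the cumulants. Suppose that $\rho_r\to0$. Since $r\ge2$, eventually $N^2\le K$. Fix $p\le r+2$ and a pattern of indices $j_1,\dots,j_p\in\{k-1,k\}$. Consider the observable ratios
$$
Q_l=\exp(Z_{j_l}-Z_{k+2l}),\qquad 1\le l\le p .
$$
Without the slow factor they equal $Q_l^0=A^0_{j_l}/A^0_{k+2l}$. Put $m=\mathbb E(1/A_1^0)\ge1$. The denominators are separated by whole blocks from one another and from the numerators. Thus, for every $J\subset\{1,\dots,p\}$,
$$
\mathbb E\prod_{l\in J}Q^0_l=m^{|J|}\,\mathbb E\prod_{l\in J}A^0_{j_l}+O(e^{-cN}).
$$
Up to exponentially small errors, each $Q_l^0$ therefore has mean $m$, and their joint cumulant is $m^p\mathsf c_{\mathbf j}$.

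By (3.7), for a suitable contrast $\Delta_l$,
$$
\sqrt N(Q_l-1)=\sqrt N(Q_l^0-1)+\sqrt N\,Q_l^0\,\Delta_lD'+O(\sqrt Nq).
$$
These variables have bounded moments. In the mean of any product of them, the terms linear in $D'$ vanish. The slow factor therefore changes that mean by $O(Nq)=O(K^{-1/2})$. By (2.2), the empirical average of the product over $k$ is within $O_{\mathbb P}(K^{-1/2})$ of the corresponding mean without the slow factor.

Form the empirical joint cumulant of the $Q_l$ and divide it by the $p$th power of the empirical mean of $Q_1$. Joint cumulants are invariant under shifts, so the resulting estimator satisfies
$$
\hat{\mathsf c}_{\mathbf j}-\mathsf c_{\mathbf j}=O_{\mathbb P}\big(N^{-p/2}K^{-1/2}+e^{-cN}\big).
$$

*Step 3.* We recover the adjustment. Let $\hat{\mathsf c}_{p,i}$ be the estimator for the pattern with $i$ indices equal to $k-1$. In view of (2.3), set
$$
\hat\beta_{p,i}=N^p\hat{\mathsf c}_{p,i},\qquad
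\hat\alpha_p=N^{p-1}\sum_{i=0}^{p-1}\binom pi\hat{\mathsf c}_{p,i}.
$$
Apart from exponentially small terms, their errors are $O_{\mathbb P}(\sqrt{N^p/K})$ and $O_{\mathbb P}(\sqrt{N^{p-2}/K})$. Every entry of $\mathcal J_r$ is thus estimated with error $O_{\mathbb P}(\rho_r+e^{-cN})$. On a sufficiently small $\Theta$ we have $v=\Phi(\mathcal J_r)$ for a smooth $\Phi$, which we extend to a globally Lipschitz function. The estimator $\Phi(\hat{\mathcal J}_r)$ has the stated rate, and Lemma 2.1 restores the drift. ∎

*Proof of Corollary 3.3.* By (2.1) and (2.4),
$$
Z_k=X_{k-1}+m_{\rm c}+\sqrt R\,\xi_k+O(N^{-1/2}+\sqrt q).
$$
Over the last $\lfloor\sqrt K\rfloor$ blocks, $X$ moves by $O(K^{-1/4})$. The average of these observations therefore estimates the terminal value of $X+m_{\rm c}$ uniformly consistently, and Lemma 2.1 extends this to every $f$. Subtraction turns a consistent estimator of either summand into one of the other. ∎

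## 4. Discussion and Concluding Remarks

The two recommendations of [17], to include the convexity adjustment and to take $\delta\asymp\sqrt\varepsilon$, require information from outside the block observations in the model studied here. On a fixed horizon, the adjustment must be supplied in advance or estimated from shorter windows. With one fast factor and exact block averages, a window of smaller order than $\sqrt\varepsilon$ suffices, and skewness carries the leading information. With sufficiently many factors, any given window $\delta=\varepsilon^a$ with $0<a<1$ is too long.

Several questions remain open. First, we have evaluated $r_n$ only for $n\le2$. Comparing the number of cluster integrals with the number of parameters suggests $r_n=\lceil\sqrt{8n}\,\rceil-2$, but we have not proved the required rank statement. Second, at $\delta\asymp\sqrt\varepsilon$ we bound the information without identifying the limiting experiment, in which the motion of the slow factor should matter. Third, our proofs use Gaussian fast factors that do not depend on the slow state, together with signal-independent observation noise. State-dependent adjustments and the quarticity-dependent error of actual realized variances would require further analysis.
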